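# On the Speed of Overfitting in Symbolic Regression with Genetic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic regression (SR) with genetic programming (GP) often searches a space of expressions large enough to fit any training set. Existing generalization bounds measure that space and ignore the search. We analyze the search itself, allowing arbitrary primitives, random constants and fitness functions. After $T$ generations at selection pressure $k$ on $m$ examples, the generalization gap is at most about $\sqrt{\Gamma/m}$. Without crossover, $\Gamma$ is essentially $T\ln k$. With subtree crossover and depth limit $D$, it is essentially $D\cdot 2^{\sqrt{2T\log_2k}}$. Without a depth limit, it is $2^{\Theta(T)}$. We prove matching lower bounds, including the constant in the square-root exponent. The worst-case numbers of generations before overfitting are therefore $\Theta(m)$, $(1+o(1))(\log_2m)^2/(2\log_2k)$ for $D=m^{o(1)}$, and $\Theta(\log m)$, respectively. The same analysis determines the worst-case rate of bloat.

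**Keywords:** Symbolic regression · Genetic programming · Generalization bound · Crossover · Bloat

## 1 Introduction

Symbolic regression (SR) [1] fits data by searching over formulas. Its most established method is genetic programming (GP) [2], which evolves a population of expression trees by selection, mutation and subtree crossover. The trees tend to grow during a run, and their size alone is a poor predictor of overfitting [3]. A theory of generalization for GP should therefore say how much a run can adapt to its training set.

Nomura, Hamano and Ono [4] bound the generalization gap by a structure-selection term and a constant-fitting term. Kocabay et al. [5] give Rademacher bounds in terms of depth and Lipschitz constants. Both results are uniform over a class of trees, so they do not distinguish GP from exhaustive search. If only a depth limit $D$ is imposed, the structure-selection term of [4] is exponential in $D$. The authors of [4] propose, as future work, to characterize the structures that the search effectively explores.

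Several lines of work bear on this question. Limits on the information gained through selection go back to Kimura [6] and Worden [7]. Recombination is known to accelerate evolution in various models [8–10]. For subtree crossover, both exponential [11] and at most quadratic [12] code growth have been proposed. Rigorous runtime and bloat analyses of GP mostly concern specific fitness functions, with mutation or simplified crossover [13–15]. We know of no sharp problem-independent bound for a population evolving under subtree crossover.

This paper answers the question of [4] in the worst case. Our main result is a speed limit for subtree crossover. Whatever the fitness function, the complexity reached in $T$ generations is at most $D\cdot2^{\sqrt{2T\log_2k}}$, up to lower-order factors. It is thus linear in the depth limit and subexponential in time. Ordinary tournament selection on the training loss attains this rate on suitable problems.

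We also settle the two neighboring cases, no crossover and no depth limit. The upper bound without crossover is a short combination of known ideas: family trees and reproductive rates [16, 17], and max-information [18]. The lower bounds borrow hierarchical building blocks [10], the majority-vote attack of Blum and Hardt [19], and collision-free pedigrees [20]. The main new ingredients are the potential function in Section 4.2 and the construction in Section 4.4 that matches it.

Section 2 defines the model and Section 3 states the results. Section 4 contains the proofs. Section 5 discusses GP practice, and Section 6 describes what remains open.

## 2 Setup

### 2.1 Data, Risks, and Loss

Let $S=\{(x_i,y_i)\}_{i=1}^m$ be an i.i.d. sample from a distribution $\mathcal D$, and let $\ell$ be a loss with values in $[0,1]$. Write
$$L(f)=\mathbb E\,\ell(f(x),y),\qquad \widehat L_S(f)=\frac1m\sum_{i=1}^m\ell(f(x_i),y_i).$$
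Undefined predictions may be assigned any fixed loss. All objects are assumed measurable.

### 2.2 Expression Trees and Variation

An expression tree $g$ is a rooted ordered tree whose node labels determine their arities. The label set is arbitrary and may contain real constants. We identify $g$ with the function it computes and write $|g|$ for its number of nodes. The root has depth $0$.

**Definition 1 (Variation).** A *mutation* is a fixed Markov kernel on trees that does not depend on $S$. *Subtree crossover* chooses a uniform node in a *recipient* and, independently, a uniform node in a *donor*. It replaces the subtree at the first node by the subtree at the second, and may be followed by a mutation.

The *first parent* of a child is the tree that was copied, mutated or used as recipient. We fix a depth limit $D\le\infty$, which the initial trees satisfy. A child that violates it is replaced by its first parent.

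### 2.3 Runs and Selection Pressure

A *run* consists of generations $0,\dots,T$ of $N$ trees each, where $T\ge1$. Generation $0$ is drawn i.i.d. from a distribution $\nu$, independently of $S$. For each slot of the next generation, a selection rule chooses an operation (copy, mutation or crossover) and its parents. The rule may use $S$, the entire history and its own randomness. The operations are then carried out with fresh randomness.

**Definition 2 (Selection pressure).** A run has pressure $k>1$ if there are constants $k_0,k_1,k_2\ge0$ with sum $k$ such that, conditionally on $S$ and the history:

- each individual is copied, mutated and used as recipient at most $k_0$, $k_1$ and $k_2$ times in expectation, respectively;
- each ordered pair of individuals is used as recipient and donor at most $k^2/N$ times in expectation.

A *$k$-tournament* draws $k$ individuals uniformly with replacement and returns the best, breaking ties by order of drawing. Independent $k$-tournaments with fixed operator probabilities have pressure $k$ for every fitness criterion. Elitism adds at most $1$. Comma selection $(\mu,\lambda)$ has pressure $\lambda/\mu$.

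### 2.4 Assumptions

Runs without crossover need no further assumption. For runs with crossover, we assume that there is an integer $s_0\ge1$ with the following properties. Initial trees have at most $s_0$ nodes. A mutation increases size by at most $s_0$, and takes any new labels from a fresh list of $s_0$ labels drawn independently of the parent and the data. This covers the usual subtree, point, hoist and shrink mutations with ephemeral random constants.

## 3 Main Result

For $\delta\in(0,1)$, put
$$\Lambda=\frac{120\,k^2T^2(D+s_0)}{\delta}\,2^{\sqrt{2T\log_2k}},\qquad s_*=\min\{\Lambda\log_2(2N),\ 2^{T+1}s_0\}.$$

**Theorem 1 (Search-dependent generalization bound).** *Consider a run with pressure $k$, and let*
$$\Gamma=\begin{cases}T\ln k+\ln\big(N(T+1)\big)&\text{without crossover,}\\ s_*\ln\big(1+N(T+1)s_0\big)&\text{with subtree crossover.}\end{cases}$$
*With probability at least $1-2\delta$, every tree $g$ in the run satisfies*
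$$L(g)\le\widehat L_S(g)+\sqrt{\frac{\Gamma+\ln(1/\delta)}{2m}}.\tag{1}$$
*More generally, assign to each tree $g$ a set $E_g$ of samples with $\mathcal D^m(E_g)\le\delta e^{-\Gamma}$. Then the probability that $S\in E_g$ for some tree $g$ in the run is at most $2\delta$.*

For the converse, let $\hat g$ be a tree of least training loss in the run, and define
$$\mathrm{gap}=\mathbb E\big(L(\hat g)-\widehat L_S(\hat g)\big)_+.$$
All lower bounds use labels $\pm1$ and the loss $\ell(a,y)=|\mathrm{clip}_{[-1,1]}(a)-y|/2$. The letter $c$ denotes positive absolute constants.

**Theorem 2 (Matching lower bounds).** *Let $k\ge2$ be an integer and $m\ge4$.*

*(a) For every $T$, some crossover-free run with pressure $k$ and $N=k$ has $\mathrm{gap}\ge c\min\{1,\sqrt{T\ln k/m}\}$.*

*(b) For every $\varepsilon\in(0,1/2]$ there are a crossover probability $p$ and constants $C,T_0$, depending only on $k$ and $\varepsilon$, with the following property. Let $T\ge T_0$ and $T^C\le D\le\infty$, and put*
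$$\Gamma_-=\min\{D,2^{T/C}\}\cdot2^{(1-\varepsilon)\sqrt{2T\log_2k}}.$$
*Runs with $s_0=3$ that use only copying and subtree crossover achieve $\mathrm{gap}\ge c\min\{1,\sqrt{\Gamma_-/m}\}$, for suitable data and terminals, in each of these settings:*

1. *Selection is by $k$-tournaments on the training loss, the only operator is a suitable bivariate polynomial, and $N\ge2(2k)^{2T}$.*
2. *Selection is by $k$-tournaments on a suitable history-dependent criterion, the only operator is addition, and $N\ge\Gamma_-^{10}$.*

Substituting into the two theorems gives the time at which overfitting first becomes possible.

**Corollary 1 (Time to overfit).** *Fix an integer $k\ge2$ and $\varepsilon\in(0,1)$. Let $m\to\infty$ with $s_0$ and $\ln N$ at most $m^{o(1)}$. For runs with pressure $k$ and a constant $C=C(k)$, the following holds.*

| Variation | The last term of (1) can be made $o(1)$, with $\delta=o(1)$, if | Some run has $\mathrm{gap}\ge c$ at |
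|---|---|---|
| No crossover | $T=o(m)$ | $T=m$ |
| Crossover, $D=m^{o(1)}$ | $T\le(1-\varepsilon)\frac{(\log_2m)^2}{2\log_2k}$ | $T=\big\lceil(1+\varepsilon)\frac{(\log_2m)^2}{2\log_2k}\big\rceil$ |
| Crossover, $D=\infty$ | $T\le(1-\varepsilon)\log_2m$ | $T=\lceil C\log_2m\rceil$ |

Theorem 1 also covers numerical optimization of constants. In that case the evolving trees are structures $g$ with $p_g$ placeholders. Selection may use fitted values freely, provided that variation of the structure does not.

**Corollary 2 (Fitted constants).** *Suppose that $\ell$ is 1-Lipschitz in the prediction, and that $\theta\mapsto f_{g,\theta}(x)$ is $G_g$-Lipschitz on $\|\theta\|_2\le R$ for every $x$. With probability at least $1-2\delta$, all structures $g$ in the run and all such $\theta$ satisfy*
$$L(f_{g,\theta})\le\widehat L_S(f_{g,\theta})+C_1RG_g\sqrt{\frac{p_g}{m}}+\sqrt{\frac{\Gamma+\ln(1/\delta)}{2m}},$$
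*where $C_1$ is an absolute constant.*

Thus $\Gamma$ replaces the logarithm of the number of admissible structures in [4].

## 4 Proof

Sections 4.1–4.3 prove the upper bounds. Section 4.4 constructs a fast route to large trees, and Section 4.5 shows how large trees can fit noise. Section 4.6 combines these into the lower bounds.

### 4.1 Runs Without Crossover

**Lemma 1 (Domination).** *For a crossover-free run there are distributions $\nu_t$, not depending on $S$, such that the trees $g_{t,1},\dots,g_{t,N}$ of generation $t$ satisfy*
$$\mathbb E\Big[\sum_i\psi(g_{t,i})\,\Big|\,S\Big]\le Nk^t\int\psi\,d\nu_t$$
*for every function $\psi\ge0$, which may depend on $S$.*

*Proof.* Let $\mathsf M$ be the mutation kernel, including the depth check, and put $Q=((k-k_1)I+k_1\mathsf M)/k$. By Definition 2, the conditional expectation of $\sum_i\psi(g_{t+1,i})$ is at most $k\sum_i(Q\psi)(g_{t,i})$. Iterate and take $\nu_t=\nu Q^t$. ∎

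### 4.2 A Speed Limit for Subtree Crossover

**Lemma 2 (Large donations are rare).** *If the donor has depth at most $D$, the donated subtree has more than $w$ nodes with probability at most $(D+1)/w$.*

*Proof.* Each node lies in at most $D+1$ subtrees, so the mean subtree size is at most $D+1$. Apply Markov's inequality. ∎

Lemma 2 suggests the rate. Doubling a tree of size $D2^j$ succeeds with probability about $2^{-j}$, and selection needs $j/\log_2k$ generations to make the result common. Hence $h$ doublings take about $h^2/(2\log_2k)$ generations. The proof must exclude shortcuts, such as rare large trees mating before they become common.

**Theorem 3 (Code growth).** *In a run with pressure $k$ and $D<\infty$, with probability at least $1-\delta$, every generation has mean size at most $2\Lambda$ and maximum size at most $\Lambda\log_2(2N)$.*

*Proof.* Let $\lambda=\log_2k$ and $U_0=8kT^2(D+s_0)/\delta$. We maintain a deterministic state $(j,u,U)$, consisting of a phase, a clock and a unit of size. It starts at $(1,0,U_0)$ and changes by two kinds of move.

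- *Generation.* If $u<\lfloor(j-1)/\lambda\rfloor$, run one generation and pass to $(j,u+1,(1+2/T)U)$.
- *Rescaling.* Otherwise, keep the population and pass to $(j+1,0,2U)$.

We stop after $T$ generations. Throughout,
$$k^u\le2^{j-1},\qquad 2^{j-1}U_0\le U\le e^22^{j-1}U_0.\tag{2}$$

For $r\ge1$, let $F(r)$ be the fraction of current trees with size greater than $(r-1)U$. Define
$$W(r)=2^{j(r-1)}k^{-u\lfloor r/2\rfloor},\qquad \Phi=\sum_{r\ge2}W(r)F(r).$$
We have $F(1)=W(1)=1$, and initially $\Phi=0$. By (2), the inequality $\lfloor r/2\rfloor\le r-1$, and superadditivity of the floor,
$$W(r)\ge2^{r-1},\qquad W(r_1+r_2)\le2^jW(r_1)W(r_2).\tag{3}$$
Primes will denote values after a move.

*Rescaling does not increase $\Phi$.* We have $F'(r)=F(2r-1)$, and (2) gives
$$W'(r)=2^{(j+1)(r-1)}\le\big(2^{2j}k^{-u}\big)^{r-1}=W(2r-1).$$

*A generation increases $\Phi$ only slightly.* Put $w=U/T\ge s_0$, so that $U'=U+2w$. Consider a child counted by $F'(r)$, where $r\ge2$. Its size exceeds $(r-1)U+2w$.

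Suppose its first parent is not counted by $F(r)$. Then that parent has size in $((i-1)U,iU]$ for some $1\le i\le r-1$. Mutation adds at most $w$ nodes, so the child received a donated subtree of size greater than $(r-1-i)U+w$. In particular, the donor is counted by $F(r-i)$ and the donation exceeds $w$.

Definition 2 and Lemma 2 now give, conditionally on $S$ and the history,
$$\mathbb E F'(r)\le kF(r)+\frac{k^2(D+1)}{w}\sum_{i=1}^{r-1}F(i)F(r-i).$$
For $r\ge2$ we have $W'(r)\le W(r)/k$. Multiplying and summing, and using (2) and (3), we obtain
$$\mathbb E\Phi'\le\Phi+\frac{k(D+1)T\,2^j}{U}(1+\Phi)^2\le\Phi+\frac{\delta}{4T}(1+\Phi)^2.$$

*Consequences for size.* Stop the process when $\Phi$ first exceeds $1$. Until then each generation adds at most $\delta/T$ in expectation. The final expectation is thus at most $\delta$, and $\Phi\le1$ holds throughout with probability at least $1-\delta$.

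On this event $F(r)\le2^{1-r}$ by (3). The mean size is therefore at most $U\sum_{r\ge1}F(r)\le2U$. A tree of size in $((r-1)U,rU]$ forces $F(r)\ge1/N$, and hence $r\le\log_2(2N)$.

It remains to bound $U$. If $h$ is the last phase, then
$$T\ge\sum_{i=0}^{h-2}\lfloor i/\lambda\rfloor\ge\frac1\lambda\sum_{i=0}^{h-2}(i-\lambda)_+\ge\frac{(h-2-\lambda)_+^2}{2\lambda}.$$
So $h\le2+\lambda+\sqrt{2T\lambda}$, and (2) yields $U\le2e^2k\,2^{\sqrt{2T\lambda}}U_0\le\Lambda$. ∎

*Remark 1 (Other choices of crossover points).* The proof uses crossover points only through Lemma 2. In unary/binary trees with more than one node, at least a third of the nodes are internal. Koza's preference for internal nodes therefore costs at most a factor $3$ in $\Lambda$.

### 4.3 Proof of the Upper Bounds

We first prove the general statement of Theorem 1. Without crossover, apply Lemma 1 to $\psi(g)=\mathbf 1\{S\in E_g\}$ and average over $S$. Since $\nu_t$ does not depend on $S$, the expected number of trees in the run with $S\in E_g$ is at most $\sum_{t=0}^TNk^t\delta e^{-\Gamma}\le\delta$.

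With crossover, draw the initial trees and the label list of every slot in advance. This gives a pool of at most $P=N(T+1)s_0$ labels, independent of $S$, containing every label in the run. A tree is determined by its labels in prefix order. Thus at most $(1+P)^{s_*}=e^\Gamma$ trees of size at most $s_*$ can be formed from the pool. Conditionally on the pool, the probability that $S\in E_g$ for one of them is at most $\delta$.

The maximum size $s$ grows to at most $2s+s_0$ in one generation, so it never exceeds $2^{T+1}s_0$. Together with Theorem 3, this shows that all sizes are at most $s_*$ except with probability $\delta$. The general statement follows.

For (1), let $E_g$ be the set of samples on which $g$ violates (1), and use Hoeffding's inequality.

For Corollary 2, the fixed-structure bound of [4, Section 4.2] states that $\{f_{g,\theta}:\|\theta\|_2\le R\}$ has Rademacher complexity $O(RG_g\sqrt{p_g/m})$. By contraction and the standard Rademacher bound [21], the supremum of $L-\widehat L_S$ over this class exceeds $C_1RG_g\sqrt{p_g/m}+\sqrt{\ln(1/\beta)/(2m)}$ with probability at most $\beta$. Take this event as $E_g$, with $\beta=\delta e^{-\Gamma}$. ∎

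### 4.4 A Fast Route to Large Trees

We now use binary trees with one operator and two kinds of leaf. An *inert* leaf is a fixed constant, and an *active* leaf carries a random feature. The *shape* of a tree records everything except the features. Define combs by letting $K_0$ be an inert leaf, and letting $K_n$ have left subtree $K_{n-1}$ and an active right leaf. We call a tree of shape $K_1$ a *seed*.

**Lemma 3 (Ladder of shapes).** *Given $k$ and $\varepsilon$, there are $p\in(0,1/16]$, $C$ and $T_0$ with the following property. Put $\kappa=(1-p)^2k$. For $T\ge T_0$ and $D\ge T^C$, there are classes $\mathcal C_0=\{K_1\},\mathcal C_1,\dots,\mathcal C_H$ of shapes of depth at most $D$, numbers $q_j>0$, and an even integer $J$ such that:*

1. *Crossover of any two parents in $\mathcal C_j$ gives a child in $\mathcal C_{j+1}$ with probability at least $q_j$.*
2. *Shapes in $\mathcal C_j$ with $j\ge1$ have at least two active leaves. Shapes in $\mathcal C_H$ have at least $J+1$, and $\Gamma_-\le J\le\Gamma_-^2$.*
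3. *$1+\sum_{j<H}\big(2+\log_\kappa\frac{64k}{pq_j}\big)\le T$.*
4. *$4^H/\min_jq_j=O(J^4)$.*

*Proof.* Choose an integer $B$ and a probability $p\le1/16$ such that
$$(1-\varepsilon/2)^2\,(1+2/B)\,\frac{\ln k}{\ln\kappa}<1.\tag{4}$$
The constant $C\ge B+2$ is fixed below. Put
$$D'=\min\{D,2^{T/C}\},\qquad h=\big\lfloor(1-\varepsilon/2)\sqrt{2T\log_2k}\big\rfloor,\qquad b=\lceil h/B\rceil.$$
Let $n_0=1$ and $n_{j+1}=\lceil3n_j/2\rceil$. Let $n=n_a$ be the last term with $2n(b+1)^B\le D'$. For large $T$ we have $n>D'/(4(b+1)^B)\ge8h$.

*First stage: long combs.* For $1\le j\le a$, let $\mathcal C_j=\{K_r:n_j\le r\le2n_j\}$. Call the leftmost path of a tree its *spine*. Replacing the spine node at depth $d$ of a comb by $K_e$ gives $K_{d+e}$. For parents in $\mathcal C_j$ with $0\le j<a$, any integers $d,e\in[3n_j/4,n_j]$ give a child in $\mathcal C_{j+1}$. Each parent has at least $n_j/4$ suitable nodes and at most $5n_j$ nodes in total. So we may take $q_j=1/400$.

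*Second stage: doubling within the depth limit.* Let $z=\lfloor(n-1)/2\rfloor\ge n/4$. The *body* of a tree is the subtree at spine depth $z$. Write $i^*=b\lfloor i/b\rfloor$, and set $d_0=2n$ and $d_{i+1}=d_i+d_{i^*}$. Each block of $b$ steps multiplies $d_i$ by $b+1$, so $d_h\le2n(b+1)^B\le D$.

For $1\le i\le h$, let $\mathcal C_{a+i}$ consist of the shapes that have a body and satisfy:

- (A) the size is at most $5n2^i$ and the depth is at most $d_i$;
- (B) the body has at least $2^iz+1$ active leaves;
- (C) at least $2^{i^*}z-(i-i^*)$ of these leaves have depth at most $d_{i^*}$ in the whole tree.

The combs in $\mathcal C_a$ satisfy these conditions with $i=0$.

Take two parents in $\mathcal C_{a+i}$, where $i<h$. Replace one of the recipient's leaves from (C) by a donor subtree rooted on the spine at depth at most $z$. That subtree contains the donor's whole body, so the child satisfies (A) and (B) for $i+1$. If $(i+1)^*=i^*$, then (C) holds because only one shallow leaf was used. Otherwise $(i+1)^*=i+1$, and (C) follows from (A) and (B).

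Since $z\ge2h$, the recipient has at least $2^{i^*}n/8$ suitable nodes. The donor has $z+1\ge n/2$. We may therefore take $q_{a+i}=2^{-i-b}/400$.

*Estimates.* Set $H=a+h$ and $J=2^hz$. Then
$$\frac{2^hD'}{16(b+1)^B}\le J\le2^hD'.$$
As $(b+1)^B$ is at most polynomial in $T$, this gives item 2 for large $T$.

We have $a\le\log_{3/2}n\le2T/C$. The left side of item 3 is consequently at most
$$\frac{h^2/2+hb}{\log_2\kappa}+O(a+h)\le(1-\varepsilon/2)^2(1+2/B)\frac{\ln k}{\ln\kappa}\,T+O(T/C+\sqrt T),$$
where the implied constants depend only on $k$ and $p$. By (4), item 3 holds once $C$ and then $T_0$ are large enough. Finally, $4^a\le n^4$ and $1/q_j\le400\cdot4^h$, which gives item 4. ∎

The next lemma describes how tournaments spread a rare class. A class of frequency $\rho$ that beats all other trees wins a $k$-tournament with probability $1-(1-\rho)^k\ge k\rho/(1+k\rho)$.

**Lemma 4 (Takeover).** *If $\rho_0>0$ and $\rho_{t+1}\ge\kappa\rho_t/(1+k\rho_t)$, then $1/\rho_t\le\kappa^{-t}/\rho_0+3$. In particular, $\rho_t\ge1/4$ for all $t\ge\log_\kappa(1/\rho_0)$.*

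*Proof.* Iterate $1/\rho_{t+1}\le1/(\kappa\rho_t)+k/\kappa$. The additive terms sum to at most $k/(\kappa-1)\le3$, because $\kappa\ge7k/8$ and $k\ge2$. ∎

### 4.5 Fitting Noise with Selected Features

**Lemma 5 (Maxima and votes).**

1. *For $k\ge2$, the maximum of $k$ independent sums of $n$ fair signs has expectation at least $c\min\{n,\sqrt{n\ln k}\}$.*
2. *Let $Z$ be a sum of $J$ independent signs, each positive with probability at least $1/2+\gamma$, where $\gamma\ge0$. Then $\Pr[Z>0]+\frac12\Pr[Z=0]\ge\frac12+c\min\{1,\gamma\sqrt J\}$.*

*Proof.* For item 1, split the signs into $r=\min\{n,\lceil\log_{16}k\rceil\}$ groups of size at least $n/(2r)$. By the Paley–Zygmund inequality, a group of size $l$ has sum at least $\sqrt l/2$ with probability at least $1/16$. The total is therefore at least $\sqrt{nr/8}$ with probability at least $16^{-r}\ge1/(16k)$.

Let $\beta_t\le1/2$ be the probability that the total exceeds $t$. By symmetry, the expected maximum is $\int_0^\infty(1-(1-\beta_t)^k-\beta_t^k)\,dt$. The integrand is nonnegative and nondecreasing in $\beta_t$, and it is at least $1/20$ when $\beta_t\ge1/(16k)$.

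For item 2, monotonicity lets us assume a common success probability $\beta$. For even $J$ the quantity equals its value at $J-1$, so let $J$ be odd. It equals $1/2$ at $\beta=1/2$, and its derivative is $J\binom{J-1}{(J-1)/2}(\beta(1-\beta))^{(J-1)/2}$. This is at least $c\sqrt J$ for $1/2\le\beta\le1/2+1/(4\sqrt J)$. ∎

A *noise example* has input $x=2^i$, with $i$ uniform in $\{1,\dots,M\}$ for some $M\ge8m^2$, and an independent fair label $\pm1$. Every predictor has expected loss $1/2$ on such an example. Up to $m$ noise inputs are distinct except with probability at most $1/16$.

Our features are $\varphi_\omega(x)=\operatorname{sgn}\sin(\pi\omega x)$, where $\omega$ is an ephemeral random constant uniform in $[0,1]$. Their values at distinct noise inputs are independent fair signs, and $\varphi_\omega(0)=0$.

Fix a sample containing between $1$ and $m$ noise examples, with distinct inputs. A *selected feature* is the one that agrees with the most noise labels among two or more independent features, with ties broken in a fixed order. By symmetry among the examples and Lemma 5(1), it agrees with each noise label with probability at least $1/2+c/\sqrt m$. By Lemma 5(2), the sum of at least $J$ independent selected features has, at each noise example of the sample, expected loss at most
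$$\tfrac12-c\min\{1,\sqrt{J/m}\}.\tag{5}$$

### 4.6 Proof of the Lower Bounds

**Part (a).** Use only noise examples, and divide their inputs into $T'=\min\{T,m\}$ equally likely blocks. An initial tree is a random feature multiplied by the indicator of the first block. Mutation adds such a term for the next unused block, if there is one. Let $N=k$, and let every child be a mutant of the best current tree. This run has pressure $k$.

The best tree of generation $T'-1$ carries, on each block, the best of $k$ independent features. Suppose the inputs are distinct and block $u$ contains $m_u$ examples. By Lemma 5(1), the conditional expectation of $1/2-\widehat L_S$ for this tree is at least
$$\frac cm\sum_{u\le T'}\min\{m_u,\sqrt{m_u\ln k}\}.$$
Paley–Zygmund gives $\Pr[m_u\ge m/(2T')]\ge1/8$. This event and distinctness hold together with probability at least $1/16$. Averaging proves (a).

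**Part (b), first setting.** Take the classes of Lemma 3. Each slot performs crossover with probability $p$ and copies otherwise. The *level* of a shape is the largest $j$ for which it lies in $\mathcal C_j$, or $-1$ if there is none. The initial trees are seeds with independent features.

*The problem.* An example is $(0,-1)$ with probability $3/4$ and is a noise example otherwise. Every predictor thus has $L\ge1/8$. We condition on a sample with between $m/8$ and $m/4$ noise examples, whose inputs are distinct. This event has positive probability for each $m\ge4$, and by the central limit theorem its probability is at least an absolute constant.

Inert leaves have value $2$, and active leaves have value $5+\varphi_\omega(x)$. A *valued shape* is a shape together with its leaf values at an input. Only finitely many have at most $3\cdot2^T$ nodes, which is the largest size that can occur. Encode single leaves by their values. Give all other valued shapes distinct real codes according to the table, where $\eta$ is a sufficiently small multiple of $1/\sqrt m$.

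| Level | Code at $x=0$ | Code at a noise input |
|---|---|---|
| $-1$ | at least $7$ | at least $7$ |
| $0$ | $0$ | $3\varphi_\omega(x)$ |
| $1,\dots,H-1$ | in $(-1,-1+2\eta)$, smaller at higher levels | at least $7$ |
| $H$ | in $(-1,-1+2\eta)$ | modulus at least $7$, with the sign of the sum of the first $J+1$ features |

Define the operator to map the codes of two valued shapes to the code of their join. Since the codes are distinct, this is well defined on a finite set of pairs. Interpolation extends it to a polynomial. Every tree then outputs the code of its valued shape.

The training loss is at least $3/4$ at level $-1$, lies in $[3/8,5/8]$ for seeds, and is below $3/8$ at levels $1,\dots,H-1$. Among the latter it decreases with level. Below level $H$ it depends only on shape, except that seeds are ranked by the agreement of their features with the noise labels. Hence, in a tournament without level-$H$ contestants, the shapes of the contestants determine the shape of the winner.

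*The pedigree.* Let each slot draw two tournaments, ignoring the second if it copies. Trace all contestants backward from one slot of generation $T$. The probability that two draws in the same generation coincide is at most $(2k)^{2T}/N\le1/2$. Condition on no coincidence. The pedigree is then a complete $2k$-ary tree. Its operation choices, initial features, and the uniform variables determining crossover points remain independent.

On this pedigree, run an auxiliary process on shapes. It uses the same randomness and ranking, except that level $H$ beats all lower levels and ties within level $H$ are broken by order of drawing. Let $\rho_t^{(j)}$ be the probability that a vertex of generation $t$ has level at least $j$. Copying alone shows that each sequence $\rho^{(j)}$ satisfies the recursion of Lemma 4. Also $\rho_0^{(0)}=1$.

Suppose $\rho_t^{(j)}\ge1/4$. If $\rho_t^{(j+1)}\le1/(8k)$, a tournament winner has level exactly $j$ with probability at least $1/4-1/8$. Then $\rho_{t+1}^{(j+1)}\ge pq_j/64$. In either case, $\rho^{(j+1)}$ is at least $pq_j/(64k)$ at time $t$ or $t+1$. Lemma 4 and Lemma 3(3) now give $\rho_T^{(H)}\ge1/4$.

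With probability at least $1/4$, the auxiliary process therefore has a vertex of level $H$. Choose such a vertex $v$ in the earliest possible generation, by a fixed rule. None of its ancestors has level $H$, so the real run has the same shapes at $v$ and at all its ancestors.

*The features.* Condition on all randomness except the initial features. This fixes $v$ and the shapes in its pedigree. By induction on the generation, each active leaf of $v$ carries the best feature from a fixed set of at least $k$ initial features, and these sets are disjoint.

Indeed, each tournament among initial trees chooses among $k$ seeds. A later tournament either has a winner determined by shapes, or chooses the best of several seeds and thereby merges their sets. Crossover combines leaves from disjoint pedigrees.

The active leaves of $v$ are thus independent selected features. By (5), the conditional expectation of $\widehat L_S(v)$ is at most
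$$\tfrac18+\eta-\tfrac c8\min\{1,\sqrt{J/m}\}.$$
Since $L(\hat g)-\widehat L_S(\hat g)\ge1/8-\widehat L_S(v)$ and $J\ge\Gamma_-$, the claim follows.

**Part (b), second setting.** Use only noise examples. The operator is addition, inert leaves are $0$, and active leaves are $\varphi_\omega$. Start from independent seeds, and again use crossover with probability $p$.

The first round of tournaments uses the training loss, and the children produced by copying are *marked*. All later tournaments simply prefer marked individuals. For $j=0,\dots,H-1$ in turn, marks are assigned as follows.

- For one generation, only crossover children of two marked parents that lie in $\mathcal C_{j+1}$ may be marked. By discarding marks at random, arrange that crossover of any two marked parents gives a marked child with probability exactly $q_j$.
- For the next $\lceil\log_\kappa(64k/(pq_j))\rceil$ generations, mark exactly the children produced by copying a marked parent.

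By Lemma 3(3), this schedule ends within $T$ generations.

Let $\xi=\min_jpq_j/(128k)$. Given the past, the number of marks in a generation is binomial. When its mean is at least $N\xi$, it falls below $1-p$ times the mean with probability at most $\exp(-p^2N\xi/2)$. If this never happens, induction with Lemma 4 shows that the marked fraction is always at least $\xi$, and is at least $1/4$ at the end of each stage. Since $N\ge J^5$ and $T=o(J)$, Lemma 3(4) shows that the total failure probability tends to $0$ as $T\to\infty$.

The law of the next generation's marks depends on the past only through the current number of marks. Moreover, the probability of marking a child does not depend on which marked parents it has. Conditionally on all marks, the parents of marked slots in generations $2,3,\dots$ are therefore independent and uniform among the marked individuals of the preceding generation.

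Trace back one individual marked at the end of the schedule, including the $k$ initial contestants of each of its ancestors in generation $1$. There are at most $k2^H$ draws per generation. The probability of a coincidence is at most
$$\frac{Tk^24^H}{N\xi}=O(T/J)=o(1).$$
The marks, the shapes of marked trees, and these draws are independent of the sample and the initial features. In the absence of a coincidence, the individual is a sum of more than $J$ independent selected features. Every predictor has $L=1/2$, so (5) completes the proof. ∎

*Remark 2 (Sharpness of Theorem 3).* In the second setting, with high probability a quarter of the population reaches size at least $\Gamma_-$. The bound on mean size is therefore sharp in the same sense as Theorem 1.

## 5 Connecting the Speed Limits to GP Practice

### 5.1 Structure Selection

*Bloat.* Under a subexponential depth limit, no fitness function can make mean size grow exponentially in $T$. On the other hand, Remark 2 gives superpolynomial growth under a polynomial depth limit. The roughly quadratic growth reported in [12] thus depends on the problem and is not forced by subtree crossover.

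*Depth limits.* In [4], a depth limit helps by shrinking the set of admissible trees. Lemma 2 identifies a second effect: in a shallow tree, a random subtree is small. This effect persists when the admissible set is far too large for a counting bound. By Corollary 1, it delays the earliest overfitting from order $\log m$ to order $\log^2m$ generations.

*Selection pressure and population size.* The leading terms depend on time and pressure through $T\log k$, while population size enters only through logarithms. Without crossover the bound is numerically useful. For binary tournaments with $N=1000$, $T=100$ and $m=10^4$, every tree in the run has $L-\widehat L_S\le0.066$ with probability $0.95$, whatever its size.

### 5.2 Constant Fitting

*Random and optimized constants.* Inequality (1) requires no bound on predictions or sensitivity. It applies to sine, division and nested exponentials with unbounded random constants. Sensitivity enters only when constants are optimized on the data, and then only through the structure that is returned (Corollary 2).

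### 5.3 Summary and Implications

Without crossover, limiting the number of generations controls overfitting for every primitive set. Crossover can assemble features selected in many different lineages, and early stopping then gives much weaker worst-case protection. Longer runs need additional control, such as a size limit.

## 6 Conclusion

We determined how fast GP can overfit in the worst case. The effective complexity of a run grows linearly in time without crossover, exponentially with unrestricted subtree crossover, and as $D\cdot2^{(1+o(1))\sqrt{2T\log_2k}}$ under a depth limit $D$ that is superpolynomial but subexponential in $T$.

The crossover result has three limitations. Its prefactor is large, so it describes a growth rate and is not a practical certificate. The sharp constant is proved only for small crossover probabilities and $D\ge T^C$, and tighter depth limits may lower it. Finally, each crossover lower bound uses a designed operator or a designed selection criterion. It remains open whether standard arithmetic operators, selected on training loss alone, obey a polynomial speed limit.
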